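\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Ent}{\mathbf{H}}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\mm}{\mathfrak m}
\DeclareMathOperator{\mult}{mult}
\let\phi\varphi
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Secret sharing among guardians\\
{\normalsize or}\\
how much must one remember to guard many secrets?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every member of a team has a secret and $d$ guardians among the other
members, and every member guards $d$ secrets. Any $k$ guardians of a secret
should be able to recover it. A coalition of at most $w$ members which
contains neither the owner nor $k$ of the guardians should learn nothing
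about it, even given all other secrets. Shamir's scheme needs shares $d$
times as long as a secret, and Csirmaz's gruppen secret sharing reduces this
factor to $d-k+1$. We determine the best possible factor, over all
assignments of guardians, up to an absolute constant: for all $2\le k\le d$
and $w\ge k-1$ it is
$$\min\{\,d-k+1,\ (d+w)/k\,\}.$$
The lower bound holds for every assignment and every scheme. The upper bound
is attained by a linear scheme on a suitably arranged team of fewer than
$2d^2$ members, with secrets of length polynomial in $d$. Thus, when $d$ and
$w$ are within a constant factor of $k$, a share as long as constantly many
secrets is enough to guard $d$ secrets, with perfect secrecy and an exact
threshold.

We also treat smaller teams. In particular, for $w=k-1$ and $k\le d/2$ we
find the order of the optimal share size whenever the guardian sets form a
symmetric design.
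\end{abstract}

\section{Introduction}

The members of a team want to back up their private keys with each other.
Each of them has $d$ guardians, and serves as a guardian for $d$ others. Any
$k$ guardians should be able to restore a key, while $k-1$ of them should
have no information on it, even if they are helped by other members and even
if all other keys become public. If each key is distributed by Shamir's
scheme \cite{shamir}, everybody stores $d$ shares, each as long as a key.

Csirmaz \cite{gruppen} asked how much can be saved by distributing the keys
together. He solved the case where everybody guards everybody else, which he
named {\em gruppen secret sharing}: the optimal share is $d-k+1$ times as
long as a key. This is a large saving if $k$ is close to $d$. For $k=d/2$ it
is less than a factor of two.

Must the burden of a guardian grow with the number of secrets she guards?

Earlier work on sharing many secrets falls into two groups.
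\begin{enumerate}
\item If independent secrets are shared among the same participants with
exact thresholds, and each is to stay secret when the others leak, then the
share sizes add up. See \cite{desantis} and \cite[Lemma 2]{wu}, and
\cite{msss} for the general model.
\item Shorter shares are known when a requirement is relaxed. Ramp schemes
\cite{ramp} leave a gap between the sets which know nothing and those which
know everything. Multisecret threshold schemes \cite{jmo,barwick,farras}
resist coalitions of bounded size $w$, but their secrets may depend on each
other and are protected only one at a time. In distributed multi-user secret
sharing \cite{dmuss} a secret is read from all the nodes assigned to it.
Finally, one can settle for computational security \cite{krawczyk}, as does
recent work on key recovery by guardians \cite{anarkey}.
\end{enumerate}
We keep independent secrets, exact thresholds and perfect secrecy in the
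presence of leaks. As in \cite{jmo}, the size of the hostile coalition is
bounded by a parameter $w$. In gruppen secret sharing $w=k-1$; we allow every
$w\ge k-1$. The answer is that, with well chosen guardians, the order of the
optimal share size is the smaller of Csirmaz's value $d-k+1$ and $(d+w)/k$.
For $k=d/2$ and $w=10k$, say, this is a constant instead of $d/2$.

The results are stated in Section \ref{sec:defs}, and the lower bounds are
proved in Section \ref{sec:lower}. Most of the work is in the construction.
Section \ref{sec:pads} reduces it to distributing a system of dependent
one-time pads. In Section \ref{sec:poly} the pads are obtained from
polynomials, and their secrecy is reduced to a statement on an arrangement of
subspaces. This statement is proved for lines in the plane in Section
\ref{sec:plane}. Section \ref{sec:small} deals with smaller teams, and
Section \ref{sec:end} with recovery, set-up and open questions.

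\section{Guardians}\label{sec:defs}

Let $P$ be a team of $n$ members. A {\em guardian system of degree $d$}
assigns to each $i\in P$ a set $G_i\subseteq P-\{i\}$ of $d$ guardians, so
that every member belongs to exactly $d$ of these sets. Member $i$ has a
secret $s_i$; the secrets are independent uniform strings of $s$ bits. A
dealer gives member $i$ a share $X_i$. We write $D_B$ for all secrets and
shares held by the members of $B\subseteq P$. Throughout, $2\le k\le d$ and
$w\ge k-1$ are integers.

\begin{definition}\label{def:scheme}
The scheme is {\em sound} if $D_A$ determines $s_i$ whenever $A\subseteq G_i$
and $|A|\ge k$. It is {\em $w$-secure} if, whenever
$$|B|\le w,\qquad i\notin B,\qquad |B\cap G_i|<k,$$
the secret $s_i$ is independent of the pair $(D_B,(s_j)_{j\ne i})$. The {\em
overhead} of the scheme is $\max_i \Ent(X_i)/s$, where $\Ent$ is Shannon
entropy.
\end{definition}

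For $n=d+1$ this is $k$ out of $n$ gruppen secret sharing, whatever $w$ is.
By \cite{gruppen} the optimal overhead is then $d-k+1$, and it is attained by
a linear scheme with secrets of $O(\log n)$ bits.

\begin{theorem}\label{thm:main}
Let $2\le k\le d$, $w\ge k-1$, and put $\sigma=\min\{d-k+1,(d+w)/k\}$.

a) On every guardian system of degree $d$, every sound and $w$-secure scheme
has overhead at least $\sigma/6$.

b) There is a guardian system of degree $d$ with fewer than $2d^2$ members
which has a sound and $w$-secure linear scheme of overhead at most
$250\sigma$. The length of the secrets is bounded by a polynomial in $d$.
\end{theorem}

We have not tried to optimize the constants. The next two theorems show that
constant overhead does not need a team of quadratic size. The first one keeps
the security requirement of \cite{gruppen}.

\begin{theorem}\label{thm:design}
Consider a guardian system of degree $d$ with $n$ members. Let
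$2\le k\le d/2$, $w=k-1$, and
$$\rho=\frac{nd}{k(n-d)}.$$

a) Every sound and $w$-secure scheme has overhead at least
$\min\{d,\rho\}/16$.

b) If any two guardian sets have the same number of common members, that is,
they form a symmetric design, then for a suitable $s$ there is a sound and
$w$-secure linear scheme of overhead at most $10\min\{d,\rho\}$.
\end{theorem}

For example, take the complements of the hyperplanes of a projective space
over the field with $101$ elements, and $k=\lfloor n/4\rfloor$. Everybody is
guarded by more than $99\%$ of the team, and $\rho\le 101n/k$. So the
overhead is bounded independently of $n$, although it is about $3n/4$ when
everybody is guarded by all the others.

\begin{theorem}\label{thm:space}
For all integers $m\ge2$ and $c\ge1$ there is a constant $C(m,c)$ with the
following property. Let $q$ be a power of $2$, $d=(q^m-1)/(q-1)$, and
$4d/q\le k\le d$. Then some guardian system of degree $d$ with at most
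$d^{1+1/(m-1)}+1$ members has, for a suitable $s$, a sound and $ck$-secure
linear scheme of overhead at most $2d/k+C(m,c)$.
\end{theorem}

Before the proofs we show where the saving comes from in the easiest case.
Suppose $k$ is even, $w=k-1$, and any two guardian sets have at most one
common member. A first attempt is to give the guardians of $s_i$ the shares
of a ramp scheme in which $k$ shares determine the secret and $k/2$ shares
say nothing. Such a share has only $2s/k$ bits, so the overhead is $2d/k$.
But $k-1$ guardians learn most of the secret.

However, $k-1$ members can include more than $k/2$ guardians of only {\em
one} secret. So let the dealer choose a single random pad $z$, distribute it
to the whole team by Shamir's $k$ out of $n$ scheme, and apply the ramp
scheme to $s_i+z$ instead of $s_i$. A coalition of $k-1$ members knows
nothing about $z$, and sees information on at most one of the sums $s_i+z$.
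For this coalition $z$ is a one-time pad. The overhead is $1+2d/k$, which is
$5$ when $k=d/2$.

This scheme fails as soon as $w\ge k$, because any $k$ members can compute
$z$. For larger coalitions we need many pads, each of them available to its
own guardians only, and all of them derived from short keys.

\section{No choice of guardians does better}\label{sec:lower}

Fix a sound and $w$-secure scheme with overhead $\alpha$. There are two
reasons why $\alpha$ cannot be small. First, a coalition can come within one
member of about $w/k$ secrets guarded by the same person, who must then
supply all of them. Second, a random set of about $kn/d$ members recovers
half of the other secrets. The first reason is made precise by the usual
chain argument for entropies, as in \cite{msss,desantis}, and the second one
by the counting argument of \cite{gruppen}.

\begin{lemma}\label{lemma:chain}
$\alpha\ge t$, where $t=\min\{d-k+1,\lfloor w/(k-1)\rfloor\}$.
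\end{lemma}
\begin{proof}
Fix $j\in P$ and order $P-\{j\}$ at random. Call a member $i$ with $j\in G_i$
{\em late} if at least $k-1$ members of $G_i-\{j\}$ precede $i$. This has
probability $(d-k+1)/d$, so in some ordering at least $d-k+1$ members are
late. Fix such an ordering and $t$ late members. For each of them choose
$k-1$ guardians preceding her, and let $A$ be the set of all chosen
guardians. Then $|A|\le w$ and $j\notin A$.

For each of the $t$ late members take the shortest initial segment of $A$
which contains $k-1$ of her guardians. It contains exactly $k-1$ of them, and
it does not contain her. Number the late members as $i_1,\dots,i_t$ so that
these segments satisfy $B_1\subseteq\dots\subseteq B_t$, and put
$B_{t+1}=B_t$. Let $S_h=(s_j,s_{i_1},\dots,s_{i_h})$. The secret $s_{i_h}$ is
independent of $(D_{B_h},S_{h-1})$, and is determined by these together with
$X_j$. Hence
$$\Ent(X_j\mid D_{B_h},S_{h-1})=s+\Ent(X_j\mid D_{B_h},S_h)
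\ge s+\Ent(X_j\mid D_{B_{h+1}},S_h).$$
Summing over $h=1,\dots,t$ gives $\Ent(X_j)\ge ts$.
\end{proof}

\begin{lemma}\label{lemma:count}
If $k\le d/2$, then $\displaystyle\alpha\ge\frac{n}{4\,(k(n-d)/d+2)}$.
\end{lemma}
\begin{proof}
Let $u=\lceil k(n-1)/d\rceil$, so $k\le u\le n/2$. Choose a $u$-element set
$A\subseteq P$ at random, and let $J=\{i\notin A:|A\cap G_i|\ge k\}$. Given
$i\notin A$, the number $|A\cap G_i|$ is hypergeometric with mean at least
$k$. A hypergeometric variable is distributed as a sum of independent 0--1
variables \cite{vatutin}, and such a sum reaches the integer part of its mean
with probability at least $1/2$ \cite{jogdeo}. Thus for some $A$ we have
$|J|\ge(n-u)/2\ge n/4$.

Split $A$ into a set $B$ of $k-1$ members and the rest $C$. The security
requirement, applied to the secrets of $J$ one after the other, shows that
they are jointly independent of $D_B$ together with the secrets of $C$. They
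are determined once the shares of $C$ are added. Therefore
$|J|\le\alpha|C|$, and $|C|=u-k+1\le k(n-d)/d+2$.
\end{proof}

\begin{proof}[Proof of part a) of Theorems \ref{thm:main} and
\ref{thm:design}]
Lemma \ref{lemma:count} gives $\alpha\ge\min\{\rho/8,n/16\}$, which proves
Theorem \ref{thm:design}a). As $k\ge2$, it also gives $\alpha\ge d/(4k)$ for
$k\le d/2$. The latter bound holds for $k>d/2$ as well, since $\alpha\ge1$ by
Lemma \ref{lemma:chain}. That lemma also shows that $\alpha\ge d-k+1$ or
$\alpha\ge w/(2k)$. In the second case
$\alpha\ge\frac23\cdot\frac{d}{4k}+\frac13\cdot\frac{w}{2k}=(d+w)/(6k)$.
\end{proof}

\section{A protocol built from pads}\label{sec:pads}

From now on the secrets are vectors in $\F^N$, where $\F$ is a finite field
of characteristic $2$ with more than $n$ elements. Fix an integer
$0\le\tau<k$ such that $k-\tau$ divides $N$. We say that a coalition $B$ {\em
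exposes} $i$ if $|B\cap G_i|>\tau$.

\begin{definition}
A {\em pad system of size $\beta$} consists of pads $z_i\in\F^N$ and keys
$Y_i$ of at most $\beta N$ field elements, for $i\in P$. All of them are
linear functions of a uniform random vector independent of the secrets, and
the following hold.
\begin{enumerate}
\item[(P1)] The keys of any $k$ members of $G_i$ determine $z_i$.
\item[(P2)] If $|B|\le w$ and $\tau<|B\cap G_i|<k$, then $z_i$ is uniform
even given the keys of $B$ and the pads of all other members exposed by $B$.
\end{enumerate}
\end{definition}

The next lemma follows Krawczyk's plan of dispersing a ciphertext and sharing
a short key \cite{krawczyk}, but needs no computational assumption.

\begin{lemma}\label{lemma:pads}
A pad system of size $\beta$ yields a sound and $w$-secure linear scheme of
overhead at most $\beta+d/(k-\tau)$.
\end{lemma}
\begin{proof}
Member $j$ receives $Y_j$. In addition, each sum $s_i+z_i$ is distributed in
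$G_i$ by the following ramp scheme \cite{ramp}. Cut the sum into blocks of
$k-\tau$ field elements. Use each block as the top coefficients of a
polynomial of degree less than $k$, whose $\tau$ lowest coefficients are
fresh and uniform. Give the guardians the values of this polynomial at
distinct points. Any $k$ values determine the block, and any $\tau$ values
are uniform whatever the block is. A guardian receives $N/(k-\tau)$ elements
for each of $d$ secrets. This gives the overhead, and (P1) gives soundness.

Let $B$ and $i$ be as in Definition \ref{def:scheme}, and fix the values of
all secrets. The shares of $B$ can be simulated from the keys of $B$, the
sums $s_l+z_l$ for the members $l$ exposed by $B$, and fresh randomness. If
$i$ is not exposed, these data do not involve $s_i$. If $i$ is exposed, then
by (P2) their distribution does not depend on $s_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:design}b)]
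Independent Shamir schemes have overhead $d$, so it is enough to achieve
$10\rho$. Two guardian sets have $d(d-1)/(n-1)$ common members. Hence, on the
orthogonal complement of the all-one vector, all squared singular values of
the incidence matrix equal $d(n-d)/(n-1)$. It follows that for $|B|<k$
$$\sum_{i\in P}\Big(|B\cap G_i|-\frac{|B|d}{n}\Big)^2
\le\frac{d(n-d)}{n-1}\,|B|\le\frac{2kd(n-d)}n .$$
Put $\Delta=k(n-d)/(2n)$ and $\tau=\lfloor(k-1)d/n+\Delta\rfloor$. Then
$k-\tau>\Delta$, so $d/(k-\tau)\le2\rho$. An exposed member contributes more
than $\Delta^2$ to the sum above, so $B$ exposes at most
$t=\lfloor8\rho\rfloor$ members.

Choose $e_0,\dots,e_{t-1}\in\F^N$ uniformly, and distribute each of them by
Shamir's $k$ out of $n$ scheme. These shares are the keys. Let
$z_i=\sum_h x_i^he_h$, where the $x_i\in\F$ are distinct. Any $k$ keys
determine all pads, any $k-1$ keys are independent of all pads, and any $t$
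pads are uniform and independent. This is a pad system of size $t$, and Lemma
\ref{lemma:pads} applies.
\end{proof}

\section{Pads from polynomials}\label{sec:poly}

Let $\K$ be the algebraic closure of $\F_2$, let $R=\K[x_0,\dots,x_m]$, and
let $R_a$ be the space of forms of degree $a$. Call a guardian system {\em
geometric} if there are distinct points $Q_i$ and distinct hyperplanes $L_j$
of the $m$-dimensional projective space, all defined over a finite field
$\F_q\subset\K$, such that
$$j\in G_i\quad\hbox{if and only if}\quad Q_i\in L_j .$$
Fix a linear form $\ell_j$ defining $L_j$, and a coordinate vector for each
$Q_i$, both over $\F_q$.

If member $j$ is given the restriction of a random form to $L_j$, then every
guardian of $i$ can compute its value at $Q_i$. This is polynomial key
distribution in the style of \cite{conference}, and its threshold is one. To
raise the threshold to $k$ without making the keys longer relative to the
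pads, we take $kN$ forms and give each member $N$ linear combinations of
them.

\medskip\noindent{\bf The construction.} Let $V_0$ and $V_j$ $(j\in P)$ be
public $N\times kN$ matrices over a finite field $\F\supseteq\F_q$. The
dealer chooses a uniform column vector $F$ of $kN$ forms of degree $a+b$ over
$\F$, and sets
\begin{equation}\label{eq:construction}
Y_j=(V_jF)|_{L_j},\qquad z_i=V_0F(Q_i).
\end{equation}
The size of this system is $\binom{a+b+m-1}{m-1}$.

\medskip
To decide what a coalition learns for generic matrices we use the theory of
non-commutative rank.

\begin{claim}[\rm See {\cite[Theorem 1]{fortin}, \cite{iqs}, \cite[Lemma 1.8
and Corollary 3.2]{derksen}}]\label{claim:ncrank}
Let $\mathcal X$ be a linear space of linear maps $E\to E'$ between finite
dimensional spaces over an infinite field. Let $\delta$ be the maximum of
$\dim Z-\dim\mathcal XZ$ over the subspaces $Z\subseteq E$, where
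$\mathcal XZ$ is the span of the images of $Z$. For every
$N\ge\max\{\dim E,\dim E'\}$, the largest rank of an element of
$\mathcal X\otimes\mathrm{Mat}_{N\times N}$ is $N(\dim E-\delta)$.
\end{claim}
(The rectangular case follows from the square one by adding zero rows or
columns.)

Let $W_j\subseteq R_a^*$ be the space of linear functionals which vanish on
the multiples of $\ell_j$, and let $\kappa_Q\in R_a^*$ be evaluation at the
point $Q$. We use the same symbols in every degree. For a coalition $B$ and a
subspace $U\subseteq R_a^*$ put
$$\phi(U)=\sum_{j\in B}\dim(U\cap W_j)-k\dim U .$$

\begin{definition}
The coalition $B$ is {\em blind at $Q$ in degree $a$} if no subspace
maximizing $\phi$ contains $\kappa_Q$.
\end{definition}

\begin{lemma}\label{lemma:generic}
Suppose that in a geometric guardian system, whenever $|B|\le w$ and
$|B\cap G_i|<k$,
\begin{enumerate}
\item[\rm(i)] $B$ is blind at $Q_i$ in degree $a$, and
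\item[\rm(ii)] some $g\in R_b$ is nonzero at $Q_i$, and vanishes at $Q_l$ for
all $l\ne i$ exposed by $B$.
\end{enumerate}
Then for suitable $\F$ and suitable matrices, (\ref{eq:construction}) is a
pad system. One can take $N=(k-\tau)(n+1)\dim R_a$ and
$\log|\F|=O(n+\log N+\log q)$.
\end{lemma}
\begin{proof}
First work over $\K$, and fix $B$ and $i$. Consider the linear maps on
$R_a^{kN}$ given by
$$\Phi(F)=\big((V_jF)|_{L_j}\big)_{j\in B},\qquad
\Phi'(F)=\big(\Phi(F),\,V_0F(Q_i)\big).$$
Let $E=\bigoplus_{j\in B}W_j$, and let $\mathcal X$ be the space of all maps
$$E\to(R_a^*)^k,\qquad
(u_j)_{j\in B}\mapsto\Big(\sum_j v_{j1}u_j,\dots,\sum_jv_{jk}u_j\Big),
\qquad v_{jh}\in\K.$$
As the matrices $V_j$ vary, the transpose of $\Phi$ runs over
$\mathcal X\otimes\mathrm{Mat}_{N\times N}$. If $Z\subseteq E$ and $U$ is the
sum of the projections of $Z$ to the spaces $W_j$, then $\mathcal XZ=U^k$ and
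$Z\subseteq\bigoplus(U\cap W_j)$. Conversely, for every $U$ the space
$\bigoplus(U\cap W_j)$ is mapped into $U^k$. So $\delta=\max\phi$, and by
Claim \ref{claim:ncrank} the largest rank of $\Phi$ is $N(\dim E-\delta)$.

For $\Phi'$ there is one more summand, the line spanned by $\kappa_{Q_i}$.
This increases $\dim E$ by one. It increases $\phi(U)$ by one if
$\kappa_{Q_i}\in U$, and leaves it unchanged otherwise. Since $\phi$ has
integer values, (i) shows that $\delta$ does not change. Thus the largest
rank of $\Phi'$ exceeds the largest rank of $\Phi$ by $N$.

Choose matrices for which $\Phi'$ has its largest rank. Then
$F\mapsto V_0F(Q_i)$ maps the kernel of $\Phi$ onto $\K^N$. Multiply the
vectors of this kernel by the form $g$ from (ii). We get vectors of forms of
degree $a+b$ for which the keys of $B$ are zero, the pads of the other
exposed members are zero, and $z_i$ takes any prescribed value. This is a
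statement on ranks, so it remains true over any finite field containing
$\F_q$ and the entries of the matrices. For uniform $F$ it is (P2).

So (P2) for $B$ and $i$ is ensured by the nonvanishing of a minor of $\Phi'$,
which is a nonzero polynomial in the entries of the matrices. We also require
that any $k$ of the matrices $V_j$, $j\in P$, stack to an invertible matrix.
Then $k$ guardians of $i$, who know their vectors $V_jF(Q_i)$, can compute
$F(Q_i)$, and (P1) holds. Altogether at most $(n+1)2^n$ nonzero polynomials,
each of degree at most $kN\dim R_a$, must not vanish. This can be achieved in
every finite subfield of $\K$ whose size exceeds the sum of their degrees.
\end{proof}

Two observations will be used to check blindness. If $U$ maximizes $\phi$,
then for every linear map $\pi$ defined on $R_a^*$
\begin{equation}\label{eq:quotient}
\sum_{j\in B}\dim\pi(U\cap W_j)\ge k\dim\pi(U),
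\end{equation}
because the difference of the two sides is $\phi(U)-\phi(U\cap\ker\pi)$.
Next, a form $g$ of degree $b\le a$ defines a map $g^*:R_a^*\to R_{a-b}^*$ by
$(g^*u)(f)=u(gf)$. It satisfies $g^*W_j\subseteq W_j$ and
$g^*\kappa_Q=g(Q)\kappa_Q$, and it annihilates $W_j$ if $\ell_j$ divides $g$.

The forms $g$ will come from taking an approximate root of a product of
linear forms. Let $\mm_x$ be the ideal generated by the linear forms
vanishing at the point $x$; it has $m$ linear generators. The multiplicity
$\mult_xf$ of a nonzero form is the largest $t$ with $f\in\mm_x^t$. The
following is a standard use of Frobenius roots, see \cite{bms}; we include
the proof.

\begin{lemma}\label{lemma:root}
Let $\Pi$ be a form with $\Pi(y)\ne0$, and let $r$ be a power of $2$. There
is a form $g$ of degree $\lfloor\deg\Pi/r\rfloor$ such that $g(y)\ne0$, and
$\mult_xg>(\mult_x\Pi)/r-m$ at every point $x$.
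\end{lemma}
\begin{proof}
Choose coordinates with $y=(1:0:\dots:0)$. As $\K$ is perfect of
characteristic $2$, every polynomial $f$ can be written uniquely as
$\sum_MM f_M^r$, where $M$ runs over the monomials with all exponents below
$r$. Let $g=\Pi_M$ for $M=x_0^{\deg\Pi\bmod r}$. It is a form of the stated
degree. Since $\Pi$ contains a pure power of $x_0$, so does $g$, and
$g(y)\ne0$.

Let $\nu=\mult_x\Pi$, and let $t$ be the least integer greater than
$\nu/r-m$; we may assume $t>0$. If $e_1+\dots+e_m=\nu$, then
$\sum\lfloor e_h/r\rfloor\ge t$. So every monomial of degree $\nu$ in the
generators of $\mm_x$ is divisible by the $r$-th power of an element of
$\mm_x^t$. Thus $\Pi=\sum_h c_hf_h^r$ with $c_h\in R$ and $f_h\in\mm_x^t$. By
uniqueness $g=\sum_h(c_h)_Mf_h\in\mm_x^t$.
\end{proof}

\section{Lines in the plane}\label{sec:plane}

In this section $m=2$, and
$$a=\lceil180w/k\rceil,\qquad b=\lfloor60w/k\rfloor .$$
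Points and lines are taken over $\K$.

\begin{lemma}\label{lemma:plane}
Let $L_j$, $j\in B$, be at most $w$ distinct lines, and let $Q$ be a point on
at most $k-1$ of them. Then $B$ is blind at $Q$ in degree $a$. Moreover, some
$g\in R_b$ is nonzero at $Q$ and vanishes at every other point which is on
more than $k/2$ of the lines.
\end{lemma}

The idea is as follows. A maximizing subspace $U$ is, on average, covered $k$
times by the spaces $W_j$. We show that such a high overlap can occur only at
points where a constant fraction of $k$ lines meet. These points can be
separated from each other by forms of degree $b$. That leaves only $Q$, where
there are not enough lines.

\begin{proof}
Let $U$ maximize $\phi$. We find a form $g$ as in the statement such that, in
addition,
\begin{equation}\label{eq:kill}
g^*(U\cap W_j)=0\quad\hbox{whenever $j\in B$ and $Q\notin L_j$.}
\end{equation}
Then (\ref{eq:quotient}) gives $(k-1)\dim g^*U\ge k\dim g^*U$, so $g^*U=0$.
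As $g^*\kappa_Q\ne0$, this proves $\kappa_Q\notin U$.

If $k<30$, then $b\ge w$. Let $g$ be the product of the $\ell_j$ with
$Q\notin L_j$, raised to degree $b$ by a factor which is nonzero at $Q$. A
point other than $Q$ which is on at least two of the lines is on one that
misses $Q$, so $g$ has all the required properties. From now on let $k\ge30$.

\medskip\noindent{\em Step 1: separating the crowded points.}
Let $\nu(x)$ be the number of lines of $B$ through $x$, and put
$$p=5/k,\qquad\mu(x)=\lfloor2p\,\nu(x)\rfloor,\qquad
I=\bigcap_x\mm_x^{\mu(x)} .$$
Only finitely many $\mu(x)$ are nonzero, and all of them are at most $10w/k$.
We claim that for every point $y$ there is a form $g_y\in R_b$ with
\begin{equation}\label{eq:gy}
g_y(y)\ne0,\qquad\mult_xg_y\ge\mu(x)\quad\hbox{for all }x\ne y .
\end{equation}
Indeed, let $r$ be the power of $2$ with $k/60<r\le k/30$, and apply Lemma
\ref{lemma:root} to the product of the $\ell_j$ with $y\notin L_j$. At
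$x\ne y$ this product has multiplicity at least $\nu(x)-1\ge3r\mu(x)-1$. If
$\mu(x)\ge1$, the resulting form has multiplicity greater than
$3\mu(x)-3\ge\mu(x)-1$ at $x$. Its degree is at most $b$, and can be raised
to $b$ by a factor which is nonzero at $y$.

We take $g=g_Q$. It vanishes at every $x\ne Q$ with $\nu(x)>k/2$. Let
$I^\perp\subseteq R_a^*$ be the annihilator of $I\cap R_a$, and let $\pi$ be
the quotient map $R_a^*\to R_a^*/I^\perp$. In the next two steps we show that
$U\subseteq I^\perp$.

\medskip\noindent{\em Step 2: one line against two samples.}
Fix $j\in B$. For $S\subseteq B-\{j\}$ put
$$K_j(S)=\pi W_j\cap\sum_{h\in S}\pi W_h,\qquad\Pi_S=\prod_{h\in S}\ell_h.$$
Say that $S$ {\em overloads} a point $y\in L_j$ if more than $\mu(y)$ of its
lines pass through $y$. We claim that if $S_1$ and $S_2$ have at most $4pw$
elements each, and no point of $L_j$ is overloaded by both, then
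\begin{equation}\label{eq:disjoint}
K_j(S_1)\cap K_j(S_2)=0 .
\end{equation}

Let $u\in W_j$ be such that $\pi u$ is in this intersection. For $S=S_1$ and
for $S=S_2$ we have $u\in I^\perp+\sum_{h\in S}W_h$, so $u$ vanishes on every
form in $I\cap R_a$ divisible by $\Pi_S$. Given $y\in L_j$, choose
$S\in\{S_1,S_2\}$ which does not overload $y$, and let $e\le\mu(y)$ be the
number of its lines through $y$. Let $\lambda$ define a line through $y$
other than $L_j$, and set
$$f_y=\Pi_S\cdot g_y\cdot\lambda^{\mu(y)-e}.$$
By (\ref{eq:gy}) we have $f_y\in I$. The degree of $f_y$ is at most
$(20+60+10)w/k\le a/2$, and $u$ vanishes on all its multiples of degree $a$.
The restriction of $f_y$ to $L_j$ has a zero of order exactly $\mu(y)$ at
$y$.

Let $\gamma$ be the binary form on $L_j$ which has a zero of order $\mu(y)$
at each $y\in L_j$. It divides the restriction of every form in $I$, and so
it is the greatest common divisor of the restrictions of the $f_y$. Binary
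forms of degree at most $a/2$ generate every degree $a$ multiple of their
greatest common divisor. To see this, divide them by $\gamma$ and put
$t=\lfloor a/2\rfloor-\deg\gamma$. The case $t=0$ is trivial. Otherwise the
degree $t$ part of the ideal of the quotients has no common zero, so it
contains two coprime forms. These generate all forms of degree at least
$2t-1$, and $a-\deg\gamma\ge2t$.

Consequently every form in $I\cap R_a$ is a sum of multiples of the $f_y$ and
a multiple of $\ell_j$. The functional $u$ vanishes on all of these. Thus
$u\in I^\perp$, which proves (\ref{eq:disjoint}).

\medskip\noindent{\em Step 3: random samples.}
Put $T_j=\pi(U\cap W_j)$ and $t_j=\dim T_j$. Keep $j$ fixed, and let $S$
contain each element of $B-\{j\}$ independently with probability $p$. By
Markov's inequality, $S$ overloads a given $y\in L_j$ with probability at
most $p\nu(y)/(\mu(y)+1)<1/2$.

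Group the lines of $B-\{j\}$ by the point where they meet $L_j$. Whether $y$
is overloaded depends only on the choices made in the group of $y$. As this
event has probability below $1/2$, two copies of these choices can be coupled
so that it never occurs in both. Do so independently for all groups. We get
two sets $S_1$, $S_2$, each distributed as $S$, such that no point is
overloaded by both. With probability at least $1/2$ we also have
$|S_1|+|S_2|\le4pw$, and then (\ref{eq:disjoint}) gives
$$\dim(T_j\cap K_j(S_1))+\dim(T_j\cap K_j(S_2))\le t_j .$$
The left hand side never exceeds $2t_j$. Therefore the expected dimension of
$T_j\cap K_j(S)$ is at most $3t_j/4$.

Now let $S$ contain each element of $B$ independently with probability $p$.
Adding the subspaces $T_j\subseteq\pi U$, $j\in S$, one at a time shows that
$$\dim\pi U\ge\sum_{j\in S}\big(t_j-\dim(T_j\cap K_j(S-\{j\}))\big).$$
The set $S-\{j\}$ is independent of the event $j\in S$. Taking expectations,
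and then using (\ref{eq:quotient}), we get
$$\dim\pi U\ge\frac p4\sum_{j\in B}t_j\ge\frac{pk}4\dim\pi U
=\frac54\dim\pi U .$$
Hence $\pi U=0$, that is, $U\subseteq I^\perp$.

\medskip\noindent{\em Step 4: the lines missing $Q$.}
Suppose $Q\notin L_j$. Then $\ell_j$ and the two generators of $\mm_Q$ form a
system of coordinates. Since $a-b\ge\mu(Q)$, every form of degree $a-b$ is in
$\mm_Q^{\mu(Q)}+\ell_jR$. By (\ref{eq:gy}), its product with $g_Q$ is in
$I+\ell_jR$, and so is annihilated by every element of $I^\perp\cap W_j$.
This proves (\ref{eq:kill}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}b)]
If $\sigma=d-k+1$, take a team of $d+1$ members and the scheme of
\cite{gruppen}. Otherwise $\sigma=(d+w)/k$ and $w\le d^2$.

Let $q$ be the power of $2$ with $d\le q<2d$, and let $T\subseteq\F_q$ have
$d$ elements. Take the points of $T\times\F_q$, and the lines $y=ux+v$ with
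$u\in T$ and $v\in\F_q$. There are $n=dq<2d^2$ of each. Every line contains
$d$ of the points, and every point is on $d$ of the lines. The bipartite
graph of non-incident pairs is regular of positive degree, so it has a
perfect matching. Let the matched pairs $(Q_i,L_i)$ be the members of the
team. This is a geometric guardian system of degree $d$.

Put $\tau=\lfloor k/2\rfloor$. By Lemma \ref{lemma:plane} the assumptions of
Lemma \ref{lemma:generic} hold, so there is a pad system of size
$a+b+1\le240w/k+2\le244w/k$. By Lemma \ref{lemma:pads} we get a scheme of
overhead at most $(2d+244w)/k\le250\sigma$. The secrets have $N\log_2|\F|$
bits, which is polynomial in $d$.
\end{proof}

\section{How to make the team smaller}\label{sec:small}

In higher dimension the guardian sets form a larger part of the team. We no
longer aim at the right dependence on $w/k$, so a shorter argument for
blindness is enough.

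\begin{proof}[Proof of Theorem \ref{thm:space}]
Take all points and hyperplanes of the $m$-dimensional projective space over
$\F_q$, and match them into non-incident pairs as before. This is a geometric
system of degree $d$ with $qd+1$ members, and $q\le d^{1/(m-1)}$. Two points
are on $(d-1)/q<k/4$ common hyperplanes. Put $w=ck$,
$\tau=\lfloor k/2\rfloor$ and $b=8mc$, and choose $a\ge2$ with
$$(a+1)^m\le\exp\big((a-1)/(2mc)\big).$$
Both $a$ and $b$ depend on $m$ and $c$ only. By Lemmas \ref{lemma:pads} and
\ref{lemma:generic} it is enough to check (i) and (ii). Let $|B|\le ck$, and
let $Q=Q_i$ be on $h<k$ hyperplanes of $B$.

For (ii), let $\Pi$ be the product of the $\ell_j$ with $j\in B$ and
$Q\notin L_j$. It has multiplicity greater than $k/4$ at the point of every
other exposed member. If $k<4m$, take $g=\Pi$. Otherwise apply Lemma
\ref{lemma:root} with $k/(8m)<r\le k/(4m)$. In both cases $g$ vanishes at
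those points and not at $Q$. Its degree is at most $b$, and can be raised to
$b$.

For (i), suppose that $U$ maximizes $\phi$ and contains $\kappa_Q$. Let $g$
be any form of degree less than $a$ with $g(Q)\ne0$. Put $U'=g^*U$ and
$\dim U'=t+1$; note that $\kappa_Q\in U'$. By (\ref{eq:quotient}),
\begin{equation}\label{eq:heavy}
\sum_{j\in B}\dim(U'\cap W_j)\ge k(t+1).
\end{equation}
Among any $k/4$ or more of the hyperplanes through $Q$ there are $m$ which
meet in $Q$ only. So the $h$ hyperplanes of $B$ through $Q$ include at least
$(h-k/4)/m$ disjoint $m$-tuples of this kind. The spaces $W_j$ of such a
tuple meet in the line spanned by $\kappa_Q$, hence the tuple contributes at
most $m(t+1)-t$ to (\ref{eq:heavy}). All hyperplanes through $Q$ together
contribute at most
$$h+\Big(h-\frac{h-k/4}m\Big)t\le k-1+\Big(k-\frac k{2m}\Big)t .$$
The others contribute more than $kt/(2m)$, so one of them has
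$\dim(U'\cap W_j)>t/(2mc)$. Replace $g$ by $g\ell_j$. This annihilates
$U'\cap W_j$, while the new space still contains $\kappa_Q$. So the new value
$t'$ satisfies
$$0\le t'<\Big(1-\frac1{2mc}\Big)t .$$
Start from $g=1$, where $t<\dim R_a\le(a+1)^m$. After $a-1$ steps we have
$t=0$, and one more step gives a contradiction.
\end{proof}

\section{Recovery, set-up, and what is left open}\label{sec:end}

Our schemes are linear, so the two protocols of \cite{gruppen} can be used
with them. To restore $s_i$, each of $k$ guardians computes her term of the
linear recovery formula. The guardians mask these terms with pairwise random
values summing to zero, and send the results to $i$, who learns only their
sum. To do without a dealer, each member deals the scheme with her own secret
and with all other secrets set to zero, and everybody adds up what she
receives. Only the dealing of $i$ involves $s_i$, and by $w$-security it
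tells nothing about $s_i$ to a coalition as in Definition \ref{def:scheme}.

Two limitations should be pointed out. The public matrices in Lemma
\ref{lemma:generic} are not explicit. Random ones work with high probability
if the field is taken somewhat larger, but we have no deterministic
construction. Also, Theorem \ref{thm:main} gives the optimum over all
guardian systems, not the optimum for a given one, and for $w\ge k$ our short
shares need geometric guardian sets. We do not know whether constant overhead
is possible for $k=d/2$ and $w=2k$ when the guardians are chosen at random,
or when the team has only $O(d)$ members.

\end{document}
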